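# A linear bound on the effort and sensor-error gain of prescribed-time Laplacian coordination over arbitrary fixed signed digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prescribed-time protocols for single-integrator cooperative-antagonistic networks (CANs) multiply a signed Laplacian $\mathscr L$ by a common gain that is unbounded near the deadline $T$. This article determines the order of their worst-case cost over all fixed signed digraphs with $N$ nodes. The main theorem is
$$\int_0^\infty\|\mathscr Le^{-s\mathscr L}\|_\infty\,ds\le CN,$$
where $C$ is an absolute constant and nothing is assumed about weights, signs or connectivity. The order $N$ is optimal. For the nominal network, it follows that the total control effort is at most $CN\|X(0)\|_\infty$ for every such gain, and that the best graph-dependent gain needs inputs of size at most $CN\|X(0)\|_\infty/T$. Sensor errors of size $\varepsilon$ displace the states by $O(N\varepsilon)$ up to the deadline, provided that each agent uses the same reading of its state as its neighbors do. This remains true under disturbances with a known bound when an integral sliding mode compensator is added. For exact measurements, one graph-independent gain is also shown to keep the inputs bounded on every fixed signed digraph. The main theorem applies to all finite continuous-time Markov chains, reversible or not.

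## I. Introduction

In a CAN, agents interact through a digraph whose weights may have either sign. Depending on the graph, Laplacian feedback produces stability, bipartite consensus [2], interval bipartite consensus [3] or bipartite containment [4]. Building on the time-varying gains of [5], Zhu et al. [1] showed that these behaviors can be reached at a prescribed time on an arbitrary fixed signed digraph. They also rejected bounded disturbances with an integral sliding mode compensator.

The cost of this generality is not addressed in [1]. The gain is unbounded, and on some graphs so is the input. Moreover, singular gains can be fragile under measurement noise [6]. The recent converse theory of [7] shows that a gain with infinite integral is unavoidable for feedback of linear growth, and lists input cost and noise as open questions. Scalability is singled out in the review [8]. Lyapunov estimates such as those in [1] involve ratios of eigenvalues, which can be arbitrarily large for a fixed number of agents. They therefore do not show whether effort and noise sensitivity stay moderate once all structural constraints are removed.

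Both quantities are governed by the length of the matrix curve $s\mapsto e^{-s\mathscr L}$. The closest earlier results on such lengths require reciprocity. Hendrickx and Tsitsiklis [9] proved that trajectories have finite length under cut balance. Chazelle [10] bounded the total $s$-energy of bidirectional systems in terms of the network size and the least weight. Frasca et al. [11] studied the discrete-time form of our error model for doubly stochastic weights, using spectral data or group symmetry.

Two general tools need no reciprocity. The comparison of peak and $H_\infty$ gains [12] loses a factor of order $N$, while the $H_\infty$ gain is already of order $N$ on a ring. Yao's theorem [13] bounds the logarithmic growth rate of a phase-type density of order $N$ by $(N-1)/s$, which is not integrable. To our knowledge, no linear bound was known for general digraphs, even with positive weights.

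The contributions are as follows.

1. The largest length of $s\mapsto e^{-s\mathscr L}$ over all signed digraphs with $N$ nodes is of order exactly $N$ (Theorem 1). A sampled version holds for sufficiently small steps (Corollary 1).
2. For the nominal CAN, this length bounds the total effort under every common gain. Divided by $T$, it equals the least worst-case peak input achievable by such a gain (Theorem 2).
3. With exact measurements, one graph-independent gain attains coordination at time $T$ with bounded inputs, despite bounded disturbances of unknown size. The input bound is polylogarithmic in the slowest time scale of the graph (Theorem 3).
4. The worst effect of errors attached to the agents' sensors is computed exactly for the nominal protocol. It is independent of the gain and is $O(N\varepsilon)$. The same upper bound holds with sliding mode compensation (Theorem 4).

The proof of Theorem 1 uses the lifting of signed graphs [14], the classical decomposition of a Markov path into a loop-erased path and loops [15], and Bernstein's inequality. The new step is to show that the oscillations at all frequencies are controlled by one monotone function whose total increase is at most the number of nodes.

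Section II gives the preliminaries and states the problem. Section III contains the main results, Section IV gives examples, and Section V concludes.

*Notations:* $\|\cdot\|$ is the maximum norm of a vector or the largest absolute row sum of a matrix, and $\|\cdot\|_1$ is the norm of $L^1(\mathbb R)$. The principal submatrix of $A$ on an index set $J$ is $A_J$. An empty matrix has trace $0$ and determinant $1$. We write $\hat F(\xi)=\int e^{-\mathrm i\xi s}F(s)\,ds$. For an integrable matrix function $F$, put
$$\|\hat F\|_{\mathcal A}=\int_{\mathbb R}\|F(s)\|\,ds.$$
This norm is invariant under dilations of $\xi$. The symbols $C,C',C_0$ denote absolute constants. Constants $C_h$ and $C_\kappa$ depend only on their subscripts and may change from line to line.

## II. Preliminaries and Problem Statement

### A. Basic Concepts of Signed Graphs

Let $\mathscr G$ be a signed digraph with $N\ge2$ nodes and at least one edge. Its adjacency matrix $\mathscr W=[w_{kl}]$ is real with zero diagonal, and $w_{kl}\ne0$ means that agent $k$ receives from agent $l$. Its Laplacian is $\mathscr L=\mathscr D-\mathscr W$, where $\mathscr D$ is diagonal with entries $\mathscr D_k=\sum_l|w_{kl}|$. The graph is *unsigned* if all $w_{kl}\ge0$.

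Since $\|I-\alpha\mathscr L\|=1$ for small $\alpha>0$, we have $\|e^{-s\mathscr L}\|\le1$ for $s\ge0$. Hence a zero eigenvalue is semisimple. By Gershgorin's theorem, all other eigenvalues have positive real parts. Thus $e^{-s\mathscr L}$ converges to a projection $\Pi$ onto $\ker\mathscr L$, and
$$\Lambda(s)=\mathscr Le^{-s\mathscr L}$$
decays exponentially. The function $\|\Lambda(s)\|$ is positive and nonincreasing.

**Definition 1.** The *length* of $\mathscr G$ and its length at agent $k$ are
$$\ell=\ell(\mathscr L)=\int_0^\infty\|\Lambda(s)\|\,ds,\qquad \ell_k=\int_0^\infty\sum_l|\Lambda_{kl}(s)|\,ds\le\ell .$$

### B. Useful Lemmas

**Lemma 1** (lifting, cf. [14])**.** There is an unsigned Laplacian $L$ of order $2N$ with $\ell(\mathscr L)\le\ell(L)$.

*Proof.* Split $\mathscr W=\mathscr W^+-\mathscr W^-$ into entrywise positive and negative parts, and set
$$L=\begin{bmatrix}\mathscr D-\mathscr W^+&-\mathscr W^-\\-\mathscr W^-&\mathscr D-\mathscr W^+\end{bmatrix}.$$
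The isometry $X\mapsto(X,-X)$ intertwines $\mathscr L$ and $L$. Hence $\|\Lambda(s)\|\le\|Le^{-sL}\|$. ∎

**Lemma 2** (Bernstein's inequality [16, Ch. 11], after modulation)**.** If $g\in L^1(\mathbb R)$ and $\hat g$ is supported in $[\omega-b,\omega+b]$, then $g$ has a smooth representative and $\|g'-\mathrm i\omega g\|_1\le b\|g\|_1$.

In the rest of this subsection, $L$ is an unsigned Laplacian of order $n$, with weights again denoted by $w_{kl}$. Each $e^{-sL_J}$ is nonnegative with row sums at most one. For $p>0$, define
$$R(p)=p(pI+L)^{-1},\qquad r(p)=\operatorname{tr}R(p),\qquad r_J(p)=p\operatorname{tr}(pI+L_J)^{-1}.$$
The function $r$ is known as the mean number of roots of a random spanning forest [17]. Informally, it counts the groups of agents that are still distinct at time $1/p$.

**Lemma 3.** The following hold.

1. $r_J'(p)\ge0$ for every $J$, and $\int_0^\infty r'(p)\,dp\le n$.
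2. $\|R'(p)\|\le2\min\{r'(p),1/p\}$.

*Proof.* 1) The matrix $G=(pI+L_J)^{-1}$ is nonnegative, and $pG$ has row sums at most one. For $k\ne j$,
$$(p+L_{kk})G_{kj}=\sum_{l\in J}w_{kl}G_{lj}.$$
Thus the positive maximum of column $j$ cannot occur at $k\ne j$, and $G_{kj}\le G_{jj}$. It follows that $p(G^2)_{jj}\le G_{jj}$. Therefore every diagonal entry of $(pG)'=G-pG^2$ is nonnegative. The integral bound follows from $0\le r\le n$.

2) Take $G=(pI+L)^{-1}$, fix $j$, and let $V$ consist of the other indices. The preceding equations give $R_{kj}=f_kR_{jj}$ for $k\in V$, where
$$(f_k)_{k\in V}=\int_0^\infty e^{-ps}e^{-sL_V}(w_{kj})_{k\in V}\,ds.$$
Each $f_k$ is nonincreasing in $p$, and $0\le f_k\le1$ by part 1. Hence $R'_{kj}\le R'_{jj}$. The positive entries in any row of $R'$ therefore sum to at most $r'$. Since the rows of $R'$ sum to zero, $\|R'\|\le2r'$. Finally, $pR'=R-R^2$ and $R$ is stochastic, so $\|R'\|\le2/p$. ∎

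Let $\Gamma_k$ be the set of sequences $\gamma=(k_0,\dots,k_m)$ of distinct indices with $k_0=k$ and $m\ge0$. Write $\gamma_*=k_m$, and let $J(\gamma)$ be the set of indices not in $\gamma$. Define
$$\theta_\gamma(s)=\operatorname{tr}e^{-sL}-\operatorname{tr}e^{-sL_{J(\gamma)}},\qquad \nu_\gamma(ds)=s^{-1}e^{-s}\theta_\gamma(s)\,ds\quad(s>0).$$
Expanding in powers of the nonnegative matrix $cI-L$, for large $c$, shows that $e^{-sL_J}\le(e^{-sL})_J$ entrywise. Hence $0\le\theta_\gamma\le n$.

Formula (1) below is the loop decomposition mentioned in Section I. We include an algebraic proof.

**Lemma 4.** There are numbers $a_\gamma\ge0$, with $\sum_{\gamma\in\Gamma_k}a_\gamma=1$ for each $k$, such that for $\operatorname{Re}z>-1$,
$$\big[((1+z)I+L)^{-1}\big]_{kl}=\sum_{\gamma\in\Gamma_k:\ \gamma_*=l}a_\gamma\exp\int_0^\infty(e^{-zs}-1)\,\nu_\gamma(ds).\tag{1}$$
Moreover, for every $\gamma$ and $p>0$,
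$$\int_0^\infty(1-ps)e^{-ps}\theta_\gamma(s)\,ds\le r'(p).\tag{2}$$

*Proof.* Let $A=pI+L$ with $\operatorname{Re}p>0$. All principal submatrices of $A$ are invertible. If $V$ omits only $k$, block inversion gives
$$(A^{-1})_{kk}=\frac{\det A_V}{\det A},\qquad (A^{-1})_{kl}=(A^{-1})_{kk}\sum_{j\in V}w_{kj}(A_V^{-1})_{jl}\quad(l\ne k).$$
On iterating, the determinants telescope:
$$(A^{-1})_{kl}=\sum_{\gamma\in\Gamma_k:\ \gamma_*=l}w(\gamma)F_\gamma(p),\qquad F_\gamma(p)=\frac{\det A_{J(\gamma)}}{\det A},$$
where $w(\gamma)=\prod_{j=1}^m w_{k_{j-1}k_j}$. Logarithmic differentiation gives
$$F_\gamma'(p)/F_\gamma(p)=-\int_0^\infty e^{-ps}\theta_\gamma(s)\,ds.$$
Integrating from $1$ to $1+z$ proves (1) with $a_\gamma=w(\gamma)F_\gamma(1)\ge0$. These numbers sum to one because $(I+L)^{-1}$ is stochastic.

For real $p>0$, we have $p\int_0^\infty e^{-ps}\theta_\gamma(s)\,ds=r(p)-r_{J(\gamma)}(p)$. Differentiation and Lemma 3 give (2). ∎

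Each exponential in (1) is the Laplace transform of a random delay. The next lemma shows that one small value of $r'$ forces these delays to be dispersed.

**Lemma 5.** Suppose that $p\ge1$ and $r'(p)\le1/2$. Put $v_\gamma=\int_0^{48}s^2\,\nu_\gamma(ds)$. Then, for every $k$ and $0<c\le1/4$,
$$\sum_{\gamma\in\Gamma_k}a_\gamma e^{-cv_\gamma}\le1-\frac{c}{16p}.$$

*Proof.* Let $\mathbb E$ denote averaging over $\Gamma_k$ with weights $a_\gamma$, and let $m_j=\int s^j\,\nu_\gamma(ds)$. The sum of (1) over $l$ equals $1/(1+z)$. Its first three derivatives at zero give
$$\mathbb Em_1=1,\qquad\mathbb E(m_1^2+m_2)=2,\qquad\mathbb E(m_1^3+3m_1m_2+m_3)=6.$$
In particular, $\mathbb Em_1^2\le2$ and $\mathbb Em_3\le6$.

By (2),
$$m_1-\tfrac12\le\int_0^\infty g(s)\,s\,\nu_\gamma(ds),\qquad g(s)=1-(1-ps)e^{-(p-1)s}.$$
With $x=(p-1)s$, we have $g(s)=1-e^{-x}+(x+s)e^{-x}$. Hence $g(s)\le2ps$ for all $s$, and $g(s)\le2+s\le s^2/24$ for $s\ge48$. Consequently,
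$$\zeta:=\max\{0,\ m_1-\tfrac12-m_3/24\}\le2pv_\gamma .$$
The moment bounds give $\mathbb E\zeta\ge1/4$ and $\mathbb E\zeta^2\le2$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$,
$$\mathbb Ee^{-cv_\gamma}\le\mathbb Ee^{-c\zeta/(2p)}\le1-\frac c{8p}+\frac{c^2}{4p^2}\le1-\frac c{16p}.\qquad∎$$

### C. Problem Statement

As in [1], consider the agents
$$\dot x_k=u_k+d_k,\qquad|d_k(t)|\le\delta,\qquad k=1,\dots,N,\tag{3}$$
on a fixed signed digraph. We also allow errors in the readings:
$$y_k=x_k+\eta_k,\qquad|\eta_k(t)|\le\varepsilon.$$
Agent $k$ and all agents that receive from it use the same reading $y_k$. This describes sensor noise, or the rounding or holding of a broadcast value. The signals $d$ and $\eta$ are measurable and otherwise arbitrary. Let $X,Y,U$ be the stacked states, readings and inputs. Solutions are locally absolutely continuous and satisfy the equations almost everywhere.

The nominal protocol is
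$$u_k^{nom}=\mu(t)\sum_lw_{kl}\big[y_l-\operatorname{sign}(w_{kl})y_k\big],\quad\text{that is,}\quad U^{nom}=-\mu(t)\mathscr LY.\tag{4}$$

**Definition 2.** A gain $\mu$ is *admissible* if it is positive and continuous on $[0,T)$, and $s(t)=\int_0^t\mu$ tends to infinity as $t\to T$.

The gain in [1] is $\mu=\rho_1+\rho_2\dot\varphi/\varphi$, where $\varphi(t)=(T/(T-t))^\kappa$ and $\rho_1,\rho_2,\kappa>0$. It is admissible. If $d=\eta=0$, every admissible gain gives
$$X(t)=e^{-s(t)\mathscr L}X(0)\longrightarrow\Pi X(0)\qquad(t\to T).$$
The limit lies in $\ker\mathscr L$. According to the graph, it is one of the coordinated configurations classified in [1, Theorems 1–3].

The problem is to bound the input and the effect of $\eta$ on $[0,T)$, uniformly over all signed digraphs with $N$ nodes.

## III. Main Results

### A. The length of an arbitrary signed digraph

We first estimate one frequency band. For an unsigned Laplacian $L$ of order $n$, let
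$$\beta(\omega)=\operatorname{meas}\{p>0:\ r'(p)>1/(96\omega)\},\qquad\omega>0.$$
This is finite by Lemma 3. By Tonelli's theorem,
$$\int_0^\infty\frac{\beta(\omega)}{\omega^2}\,d\omega=96\int_0^\infty r'(p)\,dp\le96n.\tag{5}$$

**Proposition 1.** Let $h$ be a smooth complex function supported in $\{0.9\le|y|\le1.1\}$. For every unsigned Laplacian $L$, of any order, and every $\omega>0$,
$$\big\|h(\xi/\omega)\,\omega(\mathrm i\xi I+L)^{-1}\big\|_{\mathcal A}\le C_h\Big(1+\frac{\beta(\omega)}\omega\Big).\tag{6}$$

*Proof.* Multiplying $L$ and $\omega$ by the same positive number changes neither side. We may therefore take $\omega=1/48$. By splitting $h$ and using complex conjugation, we may also assume that $h$ is supported in $[0.9,1.1]$.

The open set $\{r'>1/2\}$ has measure $\beta(\omega)$, so it cannot contain the closed interval $[1,1+\beta(\omega)]$. Choose $p$ in this interval with $r'(p)\le1/2$. It suffices to bound the left side of (6) by $C_hp$.

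*Step 1: each random delay damps the band.* Let $E$ be the closed subspace of $L^1(\mathbb R;\mathbb C)$ consisting of the functions whose Fourier transforms are supported in $[0.9\omega,1.1\omega]$. Let $D$ be differentiation on $E$. Lemma 2 gives the operator norm bounds
$$\|D-\mathrm i\omega I\|_E\le0.1\omega,\qquad\|D\|_E\le1.1\omega,\qquad\|D^2+\omega^2I\|_E\le0.21\omega^2.$$
For real $s$, the operator $e^{-sD}$ is a translation, and hence an isometry. Taylor's formula with integral remainder shows that, for $0\le s\le48=1/\omega$,
$$\Big\|e^{-sD}-I+sD+\frac{\omega^2s^2}2I\Big\|_E\le\frac{0.21\,\omega^2s^2}2+\frac{(1.1\,\omega s)^3}6\le\frac{\omega^2s^2}3.\tag{7}$$

Define
$$S_\gamma=\exp\int_0^\infty(e^{-sD}-I)\,\nu_\gamma(ds).$$
The integral converges in operator norm, because $\|e^{-sD}-I\|_E\le s\|D\|_E$. Split it at $s=48$, noting that all operators involved commute.

By (7), the first part has the form $-bD-\frac12\omega^2v_\gamma I+Z$, with $b$ real and $\|Z\|_E\le\omega^2v_\gamma/3$. Its exponential has norm at most $e^{-\omega^2v_\gamma/6}$. The second part is $-mI$ plus an operator of norm at most $m$, where $m=\nu_\gamma((48,\infty))$. Its exponential has norm at most one. Thus
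$$\|S_\gamma\|_E\le e^{-\omega^2v_\gamma/6}.\tag{8}$$

*Step 2: inversion on the band.* Equip $E^{n\times n}$ with the norm $|F|_*=\max_k\sum_l\|F_{kl}\|_1$. Define
$$(\mathcal KF)_{kl}=\sum_{\gamma\in\Gamma_k}a_\gamma S_\gamma F_{\gamma_*l}.$$
By (1), $\mathcal K$ multiplies Fourier transforms on the left by $((1+\mathrm i\xi)I+L)^{-1}$. By (8) and Lemma 5 with $c=\omega^2/6$, its norm is at most $1-1/B$, where
$$B=96p/\omega^2.$$
Hence $\mathcal R=\sum_{m\ge1}\mathcal K^m$ has norm at most $B$. The identity $\mathcal R=\mathcal K(I+\mathcal R)$ shows that $\mathcal R$ multiplies Fourier transforms by $(\mathrm i\xi I+L)^{-1}$.

*Step 3: moving the maximum over rows inside the integral.* Let $\phi$ be the Schwartz function with $\hat\phi(\xi)=h(\xi/\omega)$. It depends only on $h$. Put $G=\mathcal R(\phi I)$, so that the left side of (6) equals $\omega\int\|G(s)\|\,ds$. Since $\hat G$ is smooth with compact support, $G$ is also a Schwartz function. Differentiating $\hat G$ gives
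$$sG=\mathcal R(s\phi I)+\mathcal R^2(\phi I),\qquad\text{so}\qquad|sG|_*\le C_hB^2.\tag{9}$$

Let $g_k(s)=\sum_l|G_{kl}(s)|$. We have $G'+GL=\phi I$, and $e^{-sL}$ is stochastic. Variation of constants therefore yields
$$g_k(s)\le g_k(a)+\int_a^s|\phi|\qquad(a\le s).\tag{10}$$
Letting $a\to-\infty$ gives $\|G(s)\|\le\int_{-\infty}^s|\phi|$. Hence $\int_{-\infty}^B\|G\|\le C_hB$.

For $s\ge B$, average (10) over $a\in[s/2,s]$ and use (9). This gives
$$\|G(s)\|\le\frac{4C_hB^2}{s^2}+\int_{s/2}^\infty|\phi|.$$
Thus $\int_B^\infty\|G\|\le C_hB$ as well. Since $B$ is an absolute multiple of $p$, the proof is complete. ∎

The bands can now be summed with no loss.

**Theorem 1.** There is an absolute constant $C$ such that every signed digraph with $N$ nodes satisfies
$$\ell=\int_0^\infty\|\mathscr Le^{-s\mathscr L}\|\,ds\le CN.$$
For every $N\ge2$, some strongly connected signed digraph with edge weights $\pm1$ has $\ell_k\ge2N/\pi$ for all $k$.

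*Proof.* For the upper bound, Lemma 1 reduces the problem to an unsigned Laplacian $L$ of order $n$. Let $f(s)=Le^{-sL}$ for $s\ge0$, and $f(s)=0$ otherwise. Put $M=\hat f$. Then
$$\ell(L)=\|M\|_{\mathcal A},\qquad M(\xi)=L(\mathrm i\xi I+L)^{-1}\quad(\xi\ne0).$$
Also put
$$Q(\omega)=I-R(\omega)=\int_0^\infty e^{-\omega s}f(s)\,ds.$$
This matrix tends to $M(0)$ as $\omega\to0$, and to $0$ as $\omega\to\infty$.

Fix a smooth even function $\chi$ that equals one on $[-0.9,0.9]$ and vanishes outside $[-1.1,1.1]$. Write $\chi=\hat\psi$ and $\psi_\omega(s)=\omega\psi(\omega s)$. Consider
$$M_\omega(\xi)=\chi(\xi/\omega)\big(M(\xi)-Q(\omega)\big).$$
This is the transform of $\psi_\omega*f-\psi_\omega Q(\omega)$, so it is continuously differentiable in $\omega$ for the norm $\|\cdot\|_{\mathcal A}$.

As $\omega\to\infty$, the functions $\psi_\omega$ form an approximate identity, and $\|M_\omega-M\|_{\mathcal A}\to0$. As $\omega\to0$, dominated convergence gives
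$$\|M_\omega\|_{\mathcal A}\le\int\|f(a)\|\,\|\psi(\cdot-\omega a)-\psi\|_1\,da+\|\psi\|_1\|M(0)-Q(\omega)\|\to0.$$
Therefore
$$\ell(L)\le\int_0^\infty\|\partial_\omega M_\omega\|_{\mathcal A}\,d\omega.\tag{11}$$

Set $y=\xi/\omega$. Since $R'(\omega)=L(\omega I+L)^{-2}$, two applications of the resolvent identity give
$$M(\xi)-Q(\omega)=\omega R'(\omega)\big[(1-\mathrm iy)I+(1-\mathrm iy)^2\,\omega(\mathrm i\xi I+L)^{-1}\big].$$
With $h_0(y)=-y\chi'(y)$, it follows that
$$\partial_\omega M_\omega=R'(\omega)\Big\{\big[\chi(y)+(1-\mathrm iy)h_0(y)\big]I+(1-\mathrm iy)^2h_0(y)\,\omega(\mathrm i\xi I+L)^{-1}\Big\}.$$
The first term in braces has a fixed $\mathcal A$-norm. Proposition 1 applies to the second. Using both bounds in Lemma 3(2), we obtain
$$\|\partial_\omega M_\omega\|_{\mathcal A}\le C_0\|R'(\omega)\|\Big(1+\frac{\beta(\omega)}\omega\Big)\le2C_0\Big(r'(\omega)+\frac{\beta(\omega)}{\omega^2}\Big).$$
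Now (5), (11) and Lemma 3(1) give $\ell(L)\le194\,C_0n$.

For the lower bound, take the directed ring with $w_{k,k+1}=1$ for $k<N$ and $w_{N1}=-1$. The vector $v$ with entries $v_k=e^{\mathrm i\pi k/N}$ is an eigenvector of $\mathscr L$ with eigenvalue $\lambda=1-e^{\mathrm i\pi/N}$. All its entries have modulus one, so
$$\ell_k\ge\int_0^\infty|(\Lambda(s)v)_k|\,ds=\frac{|\lambda|}{\operatorname{Re}\lambda}=\frac1{\sin(\pi/(2N))}\ge\frac{2N}\pi.\qquad∎$$

**Remark 1.** For an unsigned graph, $-\mathscr L$ is an arbitrary Markov generator. Thus the law of any time-homogeneous continuous-time Markov chain on $N$ states traces a curve of length $O(N)$ in total variation, whatever its rates and initial law.

The following corollary passes to discrete time by a standard estimate for convolution powers, of the kind used in [18], [19].

**Corollary 1.** If $\alpha>0$, $\alpha\max_k\mathscr D_k\le1/2$ and $P=I-\alpha\mathscr L$, then
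$$\sum_{m\ge0}\|P^{m+1}-P^m\|\le C'N.$$

*Proof.* The matrix $S=I-2\alpha\mathscr L$ has norm at most one. We have $P=g(S)e^{-\alpha\mathscr L/4}$, where $g(z)=\frac{1+z}2e^{(1-z)/8}$. For $|\vartheta|\le\pi$ and $x=\sin^2(\vartheta/2)$,
$$|g(e^{\mathrm i\vartheta})|^2=(1-x)e^{x/2}\le e^{-\vartheta^2/(2\pi^2)}.$$
Also, $zg'(z)-\frac38g(z)$ vanishes at $z=1$. Let $c_j$ be the Taylor coefficients of $g^m$, where $m\ge1$. Parseval's identity gives
$$\sum_j|c_j|^2=O(m^{-1/2}),\qquad\sum_j(j-3m/8)^2|c_j|^2=O(m^{1/2}).$$
By the Cauchy–Schwarz inequality with weights $m+(j-3m/8)^2$, we get $\sum_j|c_j|=O(1)$. Hence $\|g(S)^m\|=O(1)$, and
$$\|P^{m+1}-P^m\|=O(1)\,\alpha\|\Lambda(m\alpha/4)\|.$$
Since $\|\Lambda\|$ is nonincreasing, the sum over $m\ge1$ is $O(\ell)$. The term $m=0$ is at most one. ∎

### B. Prescribed-time coordination control without disturbances

**Theorem 2.** Consider (3) on any fixed signed digraph, with $U=U^{nom}$ and $d=\eta=0$.

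1. The total effort is the same for all deadlines and admissible gains, and
$$\int_0^T\|U(t)\|\,dt\le\ell\,\|X(0)\|\le CN\|X(0)\|.$$
2. Over all admissible gains, which may depend on the graph,
$$\min_\mu\ \sup_{\|X(0)\|\le1}\ \sup_{0\le t<T}\|U(t)\|=\frac\ell T\le\frac{CN}T.$$

*Proof.* 1) We have $U(t)=-\mu(t)\Lambda(s(t))X(0)$. The effort therefore equals $\int_0^\infty\|\Lambda(s)X(0)\|\,ds$, and Theorem 1 applies.

2) The worst input at time $t$ has norm $\mu(t)\|\Lambda(s(t))\|$. Its integral is $\ell$, so its supremum is at least $\ell/T$. To attain this value, define $s(t)$ by
$$\int_0^{s(t)}\|\Lambda(a)\|\,da=\ell t/T.$$
The integrand is positive and continuous. Hence $\mu=\dot s$ is admissible, and $\mu(t)\|\Lambda(s(t))\|=\ell/T$ for all $t<T$. ∎

**Remark 2.** Small weights, widely separated time scales and sign asymmetry thus never force inputs larger than $CN\|X(0)\|/T$. The gain of [1] can nevertheless produce unbounded inputs. If one agent follows another with weight $w>0$ from a different initial state, its input is of order $(T-t)^{w\rho_2\kappa-1}$. This is unbounded when $w\rho_2\kappa<1$.

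### C. Prescribed-time coordination control with disturbances

The optimal gain above uses knowledge of the graph. The next theorem removes this requirement at a polylogarithmic cost, for graphs with bounded weighted degrees. It uses no compensator and no knowledge of $\delta$.

Let $\mathscr L^\#$ be the inverse of $\mathscr L$ on its range, extended by zero on its kernel. The number $\tau=\|\mathscr L^\#\|$ measures the slowest time scale of the graph.

**Theorem 3.** Fix $\kappa>0$, and put $q=1+1/\kappa$ and $\mu=\dot\varphi e^{\varphi}$. Consider (3) on any fixed signed digraph, with $U=U^{nom}$ and $\eta=0$. Then
$$\lim_{t\to T}X(t)=\Pi\Big(X(0)+\int_0^Td(t)\,dt\Big)\in\ker\mathscr L,$$
and
$$\sup_{t<T}\|U(t)\|\le C_\kappa\big(\|\mathscr L\|+N\ln^q(e+N\tau)\big)\Big(\frac{\|X(0)\|}T+\delta\Big).\tag{12}$$
No single admissible gain satisfies a bound of this form with $q=1$ on all graphs, even for $N=2$ and $\delta=0$.

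*Proof.* Here $s(t)=e^{\varphi(t)}-e$ and $\mu=(\kappa/T)H(s)$, where $H(s)=(e+s)\ln^q(e+s)$. Variation of constants gives
$$X(t)=e^{-s(t)\mathscr L}X(0)+\int_0^te^{-(s(t)-s(a))\mathscr L}d(a)\,da.$$
The limit follows by dominated convergence.

Monotonicity gives $\|\Lambda(s)\|\le\min\{\|\mathscr L\|,\ell/s\}$. The identity $\Lambda(s)=\mathscr L^\#\Lambda(s/2)^2$ then gives $\|\Lambda(s)\|\le4\tau\ell^2/s^2$. With $s_*=8\tau\ell$, we obtain
$$\|\Lambda(s/2)\|\le\frac{2\ell}s\min\{1,s_*/s\}.$$
Use this estimate for $s\ge1$, and the bound $\|\mathscr L\|$ for $s\le1$. For $s\ge s_*$, we have $\ln(e+s)\le\ln(e+s_*)(1+\ln(s/s_*))$. Together with Theorem 1, these estimates yield
$$A:=\sup_{s\ge0}H(s)\|\Lambda(s/2)\|\le C_\kappa\big(\|\mathscr L\|+N\ln^q(e+N\tau)\big).$$

The formula for $X(t)$ now implies
$$\|U(t)\|\le\frac{\kappa A}T\|X(0)\|+\delta\int_0^t\mu(t)\|\Lambda(s(t)-s(a))\|\,da.$$
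Where $s(a)\le s(t)/2$, the integrand is at most $\kappa A/T$. Elsewhere $\mu(t)\le2^{1+q}\mu(a)$, so that part of the integral is at most $2^{1+q}\ell$. This proves (12).

For the last claim, let one agent follow another with weight $w\in(0,1]$. Then $\tau=2/w$ and $\|\Lambda(s)\|=2we^{-ws}$. Suppose that (12) holds with $q=1$ for one gain and all such $w$. At any time with $s(t)\ge1$, choose $w=1/s(t)$. This gives $\dot s\le Ks\ln(e+s)$ for a constant $K$. Such a function $s$ cannot diverge in finite time, which contradicts admissibility. ∎

We finally turn to sensor errors. To reject the disturbances, use the integral sliding variables of [1], formed from the readings and initialized so that no reaching phase is needed:
$$U=U^{nom}+U^{dis},\qquad\sigma=Y+\varsigma,\qquad\dot\varsigma=-U^{nom},\qquad\varsigma(0)=-Y(0).\tag{13}$$
We require only that, for some $b\ge0$,
$$u_k^{dis}\operatorname{sign}(\sigma_k)\le-\delta\qquad\text{whenever }|\sigma_k|>b.\tag{14}$$
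The law $u_k^{dis}=-\mu_1\operatorname{sign}(\sigma_k)-\mu_2\sigma_k$, with $\mu_1\ge\delta$ and $\mu_2\ge0$, satisfies (14) with $b=0$, also along Filippov solutions. Replacing the sign by $\operatorname{sat}(\sigma_k/b)$ gives a continuous law satisfying (14) with $b>0$.

**Theorem 4.** Consider (3) on any fixed signed digraph with any admissible gain. Let $X^0(t)=e^{-s(t)\mathscr L}X(0)$ be the nominal trajectory.

1. If $d=0$ and $U=U^{nom}$, then for all $k$ and $t<T$,
$$|x_k(t)-x_k^0(t)|\le\ell_k\varepsilon\le CN\varepsilon.$$
For every $k$, some error signal bounded by $\varepsilon$ gives
$$\limsup_{t\to T}|x_k(t)-(\Pi X(0))_k|=\ell_k\varepsilon.$$
2. Under (13) and (14), every solution satisfies, for all $t<T$,
$$\|X(t)-X^0(t)\|\le(\ell+1)(2\varepsilon+b)\le(CN+1)(2\varepsilon+b).$$

*Proof.* 1) Variation of constants gives
$$X(t)-X^0(t)=-\int_0^t\Lambda(s(t)-s(a))\,\eta(a)\,\mu(a)\,da.\tag{15}$$
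A change of variable proves the upper bound.

For equality, choose $0=s_0<s_1<\cdots$ with $s_m-s_{m-1}\to\infty$. While $s(t)\in[s_{m-1},s_m)$, set
$$\eta_l(t)=-\varepsilon\operatorname{sign}\Lambda_{kl}(s_m-s(t)).$$
When $s(t)=s_m$, the $k$th component of (15) is at least
$$\varepsilon\Big(\ell_k-2\int_{s_m-s_{m-1}}^\infty\|\Lambda(s)\|\,ds\Big).$$
This tends to $\varepsilon\ell_k$, while $X^0(t)\to\Pi X(0)$.

2) Let $z=X+\varsigma$. Then $\dot z=U^{dis}+d$, $\sigma=z+\eta$ and $\|z(0)\|\le\varepsilon$. If $|z_k|>\varepsilon+b$, then $|\sigma_k|>b$ and $\sigma_k$ has the sign of $z_k$. By (14), $|z_k|$ cannot increase there. Hence
$$\|z\|\le\varepsilon+b,\qquad\|\sigma\|\le2\varepsilon+b.$$
The vector $Z=-\varsigma$ satisfies $\dot Z=-\mu\mathscr L(Z+\sigma)$ and $Z(0)=X(0)+\eta(0)$. Part 1, with $\sigma$ as the error, gives
$$\|Z-X^0\|\le\varepsilon+\ell(2\varepsilon+b).$$
Since $X=Z+z$, the claim follows. ∎

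**Remark 3.** The upper bounds in Theorem 4 do not use the divergence of $s(t)$. They hold for all $t\ge0$ if the gain is frozen at a finite value before $T$. By Corollary 1 and the discrete form of (15), an $O(N\varepsilon)$ bound also holds for the sampled update $X_{m+1}=X_m-\alpha\mathscr LY_m$ when $\alpha\max_k\mathscr D_k\le1/2$.

## IV. Examples

The examples are analytic. The first two show that the order $N$ is attained in different ways. The last two show that the hypotheses on the errors and the topology are needed.

**Example 1 (oscillation).** Take the ring from Theorem 1 and $X(0)=\operatorname{Re}(e^{\mathrm i\vartheta}v)$, so that $\|X(0)\|\le1$. The average of $\int_0^T|u_k|\,dt$ over $\vartheta$ equals $(2/\pi)|\lambda|/\operatorname{Re}\lambda$. Hence some such initial state costs agent $k$ at least $4N/\pi^2$, for every admissible gain. By Theorems 2 and 4, the optimal worst-case peak input on this ring is at least $2N/(\pi T)$, and the worst terminal error is at least $2N\varepsilon/\pi$.

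**Example 2 (separated time scales).** Take the directed path with $w_{k,k+1}=a^k$ for $k<N$, and let $a\to0$. At $s=a^{-j-1/2}$, the first row of $e^{-s\mathscr L}$ tends to the $(j+1)$th coordinate vector, for $j=0,\dots,N-1$. Indeed, with probability tending to one, the associated Markov chain has made exactly $j$ jumps by then. If $x_k(0)=(-1)^k$, the effort of agent 1 is therefore at least $2(N-1)-o(1)$. In particular, $C\ge2$.

**Example 3 (errors on links).** Let $N=2$ and $w_{12}=w_{21}=1$. Suppose that each agent separately overestimates the other's relative state by $\varepsilon$. Then $\dot x_1+\dot x_2=2\mu\varepsilon$, and the states diverge as $t\to T$. Theorem 4 therefore does not extend to independent errors on the links.

**Example 4 (switching).** Let two agents start together and take turns following each other with unit weight, exchanging roles after each unit of $s$. Give the current leader the error $\varepsilon$ and the follower the error $0$. The follower starts every turn no higher than the leader, so it rises by at least $(1-e^{-1})\varepsilon$. The states again diverge. Theorem 4 therefore needs a fixed graph.

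## V. Conclusion

The Laplacian flow of every fixed signed digraph with $N$ nodes has length $O(N)$, and this order is optimal. For single-integrator CANs with a common gain, this determines the worst-case order of the total effort, of the best achievable peak input, and of the amplification of errors attached to the agents' sensors. None of these three bounds depends on the weights, the signs or the spectral gap. With exact measurements, a graph-independent gain also keeps the inputs bounded up to the deadline under bounded disturbances.

The constant produced by the proof is large and has not been optimized, so for a given network it is better to compute $\ell$ directly. We do not know whether the value $2(N-1)$ from Example 2 is the exact worst case.
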